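# Reconstructing hidden hypercliques within a constant of the optimum, with an application to threshold group testing

Claude

*Autonomous unpublished manuscript*

**Abstract** A hidden $k$-hyperclique on $n$ vertices is given by an unknown set of at least $k$ vertices, and a query reveals whether a chosen set contains at least $k$ of them. Chang, Chen, Fu and Shi reconstructed it with $n+k\lg n$ adaptive queries. We prove that for all $1\le k<n$ the optimal worst-case number lies between $n-1$ and $n+C$, where $C$ is an absolute constant. The same method applies to threshold group testing without gap. Suppose that the number $p$ of positives is known, that $p/n$ is bounded away from 0 and 1, and that the threshold $u$ and the difference $p-u$ both exceed a fixed power of $\lg n$. Then $\lg\binom np+O(1)$ tests suffice, which matches the information lower bound. The algorithms are deterministic and make no errors. We bound only the number of queries, and the constants are large.

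## 1 Introduction

**Hidden hypercliques** In graph reconstruction one identifies an unknown graph or hypergraph by asking whether chosen vertex sets contain an edge. Adaptive algorithms are known for cliques and stars (Bouvel et al. 2005; Chang et al. 2011) and for general graphs (Chang et al. 2014). We consider $k$-hypercliques, whose edges are all the $k$-subsets of a hidden set $K\subseteq\{1,\dots,n\}$. The size $|K|\ge k$ is unknown, and the members of $K$ are called positive. Let $f(n,k)$ be the least worst-case number of adaptive queries that determines $K$. Chang et al. (2011) proved $f(n,2)\le n+\lg n$ and $f(n,k)\le n+k\lg n$. They first find $k-1$ positives and then use them as an auxiliary pool for testing the other vertices one by one.

The problem also appears as the learning of threshold functions with membership queries (Uehara et al. 1996; Hegedüs and Indyk 1997). A binary search for the $k$th positive already provides a pool, and gives $f(n,k)\le n+\lg n$. A suitably weighted search gives $n+\frac12\lg k+O(1)$. We regard these two bounds as known, and we are aware of no better one.

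The term $\frac12\lg k$ is hard to remove. A typical pool has about $2k$ elements, and learning that it holds exactly $k-1$ positives takes about $\frac12\lg k$ queries. To win these back, one must identify the members of the pool within a constant of the information bound. Individual tests cannot do this. Neither can threshold queries on initial segments, since these amount to merging two sorted lists of length $m$, which needs $2m-1$ comparisons (see Knuth 1998, Sect. 5.3.2).

**Threshold group testing** In the gap-free model of Damaschke (2006), a test is positive exactly when it contains at least $u$ positives. Let $M(n,p,u)$ be the optimal worst-case number of adaptive tests when exactly $p\ge u$ of the $n$ elements are positive. Chang et al. (2011) obtained $O(p\lg n)$, and the binary search above gives $n+\lg n$. The information bound $\lg\binom np$ is not always attainable: Hu et al. (1981) proved

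$$M(n,p,1)=n-1\qquad\text{for } 2n/5\le p<n. \tag{1}$$

Later work has largely concerned nonadaptive designs (Cheraghchi 2013; van der Hofstad et al. 2026; Coja-Oghlan et al. 2026). Tran et al. (2026) let each test have its own threshold, and approached the information bound to first order with nonadaptive tests, small error probability and sublinear $p$.

**Overview of the paper** In Sect. 2 we work with selectable thresholds and search for a set of known size and balanced density within a constant of the information bound. The idea is to leave some pairs with exactly one positive unresolved on purpose. They serve as fair coins, from which we build a device that makes a query halve the possibilities almost exactly. The device usually survives its use, so the search produces more coins than it consumes. In Sect. 3 we simulate selectable thresholds with an auxiliary pool. We obtain $n-1\le f(n,k)\le n+O(1)$ uniformly in $k<n$ (Theorem 3.2). We also obtain $M(n,p,u)=\lg\binom np+O_\varepsilon(1)$ when $\varepsilon n\le p\le(1-\varepsilon)n$ and $\min\{u,p-u\}\ge(\lg n)^{1009}$ (Theorem 3.3). The exponents have not been optimized.

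**Notation** We write $\lg=\log_2$ and $x(S)=\sum_{i\in S}x_i$. The *slice* $(t,j)$ is the set of vectors in $\{0,1\}^t$ with exactly $j$ ones. It is *$\varepsilon$-balanced* if $\varepsilon t\le j\le(1-\varepsilon)t$.

## 2 Searching with selectable thresholds

In this section a query about the hidden 0/1 vector $x$ has the form "$x(S)\ge\theta$?", and its *width* is $|S|$. The *state* is the set of vectors that are still possible. An element is *identified* when its value is known, and a state is *resolved* when all its elements are identified. If the state is a Cartesian product, we call its factors *independent*. Probabilities refer to the uniform distribution on the state unless another distribution is specified.

If $T$ queries turn a state $\mathcal C$ into $\mathcal C'$, their *loss* is $T+\lg(|\mathcal C'|/|\mathcal C|)$. Losses add up and may be negative. Resolving $\mathcal C$ takes $\lg|\mathcal C|$ queries plus the total loss.

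We begin with the subroutines. The first is a rough search.

**Lemma 2.1** *Let $H\subseteq\{0,1,2\}^N$, with $N$ sufficiently large.*

*(a) If a distribution on $H$ gives each point probability at most $2^{-N^{0.8}}$, then some $S$ satisfies $\Pr(h(S)=v)\le N^{-0.19}$ for all $v$.*

*(b) An unknown $h\in H$ is determined by at most $3\lg|H|$ adaptively chosen sums $h(S)$.*

*(c) Any state on at most $N$ elements can be resolved with loss at most $N^{0.82}$.*

*Proof* (a) Take independent samples $h,h'$ and a uniformly random set $S$. A Hamming ball of radius $d=N^{0.78}$ has at most $(2N+1)^d$ points, so $h,h'$ are within distance $d$ with probability at most $1/N$. If they are farther apart, the Littlewood–Offord inequality (Erdős 1945) gives $\Pr_S(h(S)=h'(S))\le d^{-1/2}$. Hence some $S$ has $\sum_v\Pr(h(S)=v)^2\le2N^{-0.39}\le N^{-0.38}$.

(b) A random $S$ separates two distinct vectors with probability at least $1/2$, so some $S$ separates at least half of all pairs. If $z$ vectors share a sum, then $z(z-1)\le|H|(|H|-1)/2$. For $|H|\ge2$ this gives $z\le3|H|/4$. Now iterate.

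(c) While the state has more than $2^{N^{0.8}}$ vectors, query the sum from (a) at its median. Either answer keeps a fraction at most $1/2+N^{-0.19}$. So there are at most $2N$ such queries, each with loss at most $3N^{-0.19}$. Then (b) and binary search finish with $O(N^{0.8}\lg N)$ queries. □

Fix $0<\varepsilon\le1/2$ and put $\delta=\varepsilon/8$. The integer parameter $r$ is always at least a sufficiently large constant $r_0=r_0(\varepsilon)$. Until Theorem 2.7, implied constants depend only on $\varepsilon$, and not on $r_0$. Put

$$R=8r,\qquad P=r^{969},\qquad s=r^{1000}.$$

Our second subroutine produces biased bits. In the spirit of von Neumann (1951), a *coin* is an independent factor $\{01,10\}$. A coin can be *read* with one query and no loss. A *gadget* is a factor obtained by making queries on coins only. Each element of a gadget has a partner with the complementary value. So a query may subtract such an element, by including the partner and raising the threshold by one.

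**Algorithm 1** COMPARE

```
Input: two independent copies of a gadget, corresponding sums
       U and U' in them, and an element z of a new coin.
1: Ask whether U - U' + z >= 1.
2: if the answer is no then
3:    exchange the names of the copies, and of z and its partner.
```

The exchange in line 3 is a bijection between the vectors answering no and those answering yes. Thus COMPARE has no loss, and after renaming its result does not depend on the answer. In the resulting gadget, $(U,U')$ is distributed as the maximum and minimum of two independent copies of $U$. Also $z=1$ with probability $(1+\kappa(U))/2$, where $\kappa(U)=\sum_v\Pr(U=v)^2$ is computed before the query.

In particular, an element that is positive with probability $q$ yields elements with probabilities $q^2$ and $2q-q^2$. These are the amplification maps used by Valiant (1984). For example, three coins leave $(U,U',z)\in\{100,101,001,111\}$, so $U'$ has probability $1/4$.

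**Lemma 2.2** *The following can be built without loss.*

*(a) From $O(i^4)$ coins, a gadget with a marked element whose probability of being positive lies in $[2^{-i-1},2^{-i}]$.*

*(b) For any $q\in[0,1]$, from $O(r^6)$ coins, a gadget with an element whose probability of being positive is within $2^{2-R}$ of $q$.*

We call the marked element in (a) a *rung* of level $i$. A rung of level 1 is simply an element of a coin. A *ladder* consists of $R$ rungs of each level $1,\dots,R$, all in independent gadgets. It takes $O(r^6)$ coins.

*Proof* (a) For $i\ge2$, square the probability of a rung of level $\lceil i/2\rceil$. The result lies in $[2^{-i-3},2^{-i}]$. While it is below $2^{-i-1}$, apply $q\mapsto2q-q^2$, which happens at most three times. The recursion has depth $\lceil\lg i\rceil$, and each level multiplies the number of coins plus one by at most 16.

(b) Let $U$ have distribution $(p_v)$. Adding an independent bit of mean $y\le1/2$ decreases $\kappa(U)$ by

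$$y(1-y)\sum_v(p_v-p_{v-1})^2\le2y.$$

If $\kappa(U)\ge1/2$, then some $p_v$ is at least $1/2$ and one of its neighbors is at most $1/4$. In that case the decrease is at least $y/32$.

Fix a target $\kappa^*\in[1/2,1]$ and start with $U=0$. Go through the rungs of a ladder by increasing level, adding a rung whenever $\kappa(U)$ stays at least $\kappa^*$. We claim that $\kappa(U)-\kappa^*\le2^{2-i}$ before level $i$. This is clear for $i=1$. Accepting all rungs of level $i$ would decrease $\kappa$ by at least $R2^{-i-6}>2^{2-i}$. So one of them is rejected, and at that moment the difference is below $2^{1-i}$. This proves the claim, and the final difference is at most $2^{1-R}$.

COMPARE on two ladders therefore gives an element $z$ whose probability is within $2^{-R}$ of any prescribed number in $[3/4,1]$. Two squarings cover $[1/2,1]$ with error at most $2^{2-R}$, and the partner covers $[0,1/2]$. □

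A *weighting* is a nonnegative function on the state. Our third subroutine halves an arbitrary weighting.

**Lemma 2.3** *Suppose that a ladder is an independent factor, that $X$ is a sum of other elements, and that a weighting does not depend on the ladder. Then there are $\theta$ and a sum $Z$ of rungs such that either answer to "$X+Z\ge\theta$?" keeps a fraction at most $1/2+2^{-R}$ of the weight.*

*Proof* Use probabilities proportional to the weights. Choose $\theta$ with $\Pr(X\ge\theta)\le1/2<\Pr(X\ge\theta-1)$, and let $F(Z)=\Pr(X+Z\ge\theta)$. Go through the rungs by increasing level, adding a rung to $Z$ whenever $F$ stays at most $1/2$. If all rungs of level 1 are accepted, then $F\ge(1-2^{-R})/2$ and we are done.

Suppose that a rung $z$ of level $i<R$ is rejected when the sum is $Z_0$. The sum $Z_1$ of all rungs of level $i+1$ satisfies

$$\Pr(Z_1\ge1)\ge1-(1-2^{-i-2})^8\ge2^{-i}\ge\Pr(z=1).$$

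By independence, $F(Z_0+Z_1)\ge F(Z_0+z)>1/2$. So a rung of level $i+1$ is also rejected. By induction a rung of level $R$ is rejected, and then $F\ge1/2-2^{-R}$. □

We call this a *ladder query*. Note that $0\le Z\le R^2$. The fourth subroutine, MEASURE, finds a sum exactly. It is a form of arithmetic coding, related to the median scheme of Horstein (1963).

**Lemma 2.4** *Let $X$ be a sum of fewer than $2^r$ elements, and let $\pi$ be a distribution on $\{0,\dots,2^r-1\}$. The value $v$ of $X$ can be found with the help of $O(r^7)$ coins on other elements. The only effects on the state are to impose $X=v$ and to restrict these coins to a fraction $\alpha$ of their outcomes. If $T$ queries are made in all, then*

$$2^T\alpha\,\pi(v)\le1+4^{-r}.$$

*The used coins are left in independent factors of $O(r^6)$ elements each.*

*Proof* Partition $J=\{1,\dots,2^{4r}\}$ into consecutive nonempty intervals $I_0,I_1,\dots$ with $|I_v|\ge(2^{4r}-2^r)\pi(v)$. We halve $J$ a total of $4r$ times, keeping $I_X\cap J\ne\emptyset$.

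Let $I_w$ contain the first point of the upper half of $J$, and let $q$ be the fraction of $I_w\cap J$ lying in that half. If $q=1$, ask whether $X\ge w$. Otherwise build an element $z$ with probability close to $q$ by Lemma 2.2(b), and ask whether $X+z\ge w+1$. Keep the upper half exactly when the answer is yes. At the end $J$ is one point, so $v$ is known.

Given $X=v$, each answer restricts at most its own gadget. With exact probabilities $q$, the retained fractions would telescope to $1/|I_v|$. Since $q$ and $1-q$ are at least $2^{-4r}$, each fraction has relative error at most $2^{2-4r}$. Building the gadgets has no loss. Hence

$$2^T\alpha\,\pi(v)\le\frac{(1+2^{2-4r})^{4r}}{1-2^{-3r}}\le1+4^{-r}.\qquad□$$

The next two procedures share their accounting. Let $\mu$ give every vector the weight $1/|\mathcal C|$, where $\mathcal C$ is the state when the procedure starts. We add further summands to $\mu$. After $T$ queries, the *potential* $\Phi$ is $2^T$ times the total weight of the current state. The loss is at most $\lg\Phi$. It is at most $\lg\Phi-L$ if the total weight is at least $2^L$ times the $\mu$-weight. A ladder query multiplies $\Phi$ by at most $1+4^{-r}$. So does MEASURE, when $\pi$ is the weighted distribution of $X$ and the weights do not depend on the coins it uses.

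We also need a *top-up rule*. Let the total weight be $w$, and let one summand have total weight $w'$. Suppose that, whichever threshold is chosen for the next query, an associated set of vectors, called the *window*, carries a fraction at most $\eta<1/4$ of that summand. Multiply the summand by $1-4\eta$ before choosing the query. Suppose the query then keeps a fraction at most $\zeta$ of the weight, where $\zeta\ge1/2$. Afterwards we may add up to twice the window's weight to the summand without affecting the bound $\zeta w$, because

$$\zeta(w-4\eta w')+2\eta w'\le\zeta w. \tag{2}$$

The rule can be applied to two summands at once.

We now produce coins without having any to start with.

**Lemma 2.5** *A $\delta$-balanced slice on $r^{1100}$ elements can be turned into identified elements and at most $r^{1008}$ coins with loss $O(r^{966})$. If fewer than $r^{1007}$ coins result, the loss is at most $-P/2$.*

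*Proof* Let $m=r^{1008}$ and $D=r^{84}$. Choose $m$ pairs and $2m$ blocks of size $D$, all disjoint. Let $a\in\{0,1,2\}^m$ list the pair sums, and let $Y_i$ be the sum of block $i$. The pairs and blocks cover a fraction $o(1)$ of the elements, so fixing any of their values leaves a $\delta/2$-balanced slice. This has two consequences.

(i) Each pair has sum 1 with probability at least $\delta/2$, given the preceding pairs. By Chernoff's bound, the event $E$ that fewer than $\delta m/4$ pairs have sum 1 has probability at most $e^{-\delta m/16}\le4^{-r}2^{-P}$.

(ii) Given the values on the pairs and on blocks $1,\dots,i-1$, the variable $Y_i$ is hypergeometric. It takes each value with probability $O(D^{-1/2})$.

Use the weighting $\mu+2^P\mu\mathbf 1_E+\sigma$. Here $\sigma$ gives each possible $a$ the weight $4^{-r}3^{-m}$, spread evenly over the vectors with these pair sums. The total weight is at most $1+2\cdot4^{-r}$.

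While more than $2^{m^{0.8}}$ values of $a$ are possible, let the $i$th query be "$a(S)+Y_i\ge\theta$?". The set $S$ comes from Lemma 2.1(a), applied to the uniform distribution on the possible values of $a$. The window $\theta-2D\le a(S)<\theta$ carries a fraction at most $2Dm^{-0.19}\le1/100$ of $\sigma$. Multiply $\sigma$ by $0.96$ and take $\theta$ at the weighted median. The weights depend only on $a$, and the earlier queries involve only the pairs and earlier blocks. By (ii), either answer keeps a fraction at most $1/2+O(D^{-1/2})$ of the weight.

A value of $a$ outside the window is either eliminated or keeps all its weight. Using (2), we restore the surviving values in the window to the same $\sigma$-weight as the others. After $i$ queries, every possible $a$ has $\sigma$-weight $0.96^i4^{-r}3^{-m}$, while the total weight is at most $2\cdot0.51^i$. Since $(0.96/0.51)^2>3.5$, the loop ends before $i=2m$.

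Now determine $a$ by Lemma 2.1(b) and binary search, using $O(m^{0.8}\lg m)$ queries. At this point $\lg\Phi\le O(mD^{-1/2})=O(r^{966})$. The pairs with sum 1 have become coins. Lemma 2.1(c) resolves the other elements with loss at most $r^{902}$. If there are fewer than $r^{1007}$ coins, then $E$ has occurred, and our bound on the loss drops by $P$. □

With ladders available, the same idea has almost no loss.

**Lemma 2.6** *Suppose that the state has the following independent factors: a $\delta$-balanced slice on $s$ elements, an arbitrary state $G$ on at most $s$ elements, $3s$ ladders, and $s$ coins. There is a procedure ROUND that identifies all elements of the slice and of $G$, except for at most $r^{977}$ pairs, which become new coins. It uses $O(r^{976})$ old coins. These coins and any changed ladders are left in independent factors of $O(r^6)$ elements each. The procedure ends in one of two ways.*

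- *Success: the loss is at most $O(s4^{-r})$, there are at least $\delta r^{977}/4$ new coins, and fewer than $P$ ladders have changed.*
- *Failure: the loss is at most $-P/3$.*

*Proof* Define the pairs, the blocks, $a$, $E$ and $\sigma$ as in the previous proof, now with $m=r^{977}$ and $D=r^{22}$. Statements (i) and (ii) still hold. Let $h$ be the restriction of the hidden vector to the slice and $G$, and let $H$ be its initial set of possibilities. Then $|H|\le4^s$. Let $b$ be the part of $h$ outside the pairs.

**Algorithm 2** ROUND

```
1: while more than 2^(m^0.8) values of a are possible do
      make a ladder query with X = a(S) + Y_i,
      using a new block and a new ladder.
2: Determine a by Lemma 2.1(b), finding each sum with MEASURE.
3: while more than 4^P values of b are possible do
      make a ladder query with X = b(S), using a new ladder.
4: Determine b by Lemma 2.1(b), finding each sum with MEASURE.
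```

There are at most $3m^{0.8}+6P$ calls of MEASURE, so $O(r^{976})$ coins are used.

Call a ladder query *critical* for $h$ if $\theta-R^2\le X(h)<\theta$, and let $c(h)$ count the critical queries so far. If a query is not critical for $h$, then $h$ alone determines its answer. Once $a$ and $b$ are known, such a query places no restriction on its ladder.

We use the weighting $\mu+2^P\mu\mathbf 1_E+\sigma+\nu$. The new summand $\nu$ gives each possible $h$ the weight

$$\lambda\,2^{\min\{c(h),P\}},$$

spread evenly over the vectors extending $h$. The factor $\lambda$ is common to all $h$ and starts at $4^{-r}/|H|$. The weight of a vector depends only on $h$, so Lemmas 2.3 and 2.4 apply. We maintain the form of $\nu$ by the top-up rule, taking as the window those $h$ for which the query is critical.

In line 1, choose $S$ and maintain $\sigma$ as in Lemma 2.5. The window for $\sigma$ is still wide enough because $R^2\le D$, and the same calculation ends the loop within $2m$ queries. The value $\nu(h)$, including whether $h$ is possible, depends only on the pairs and earlier blocks. By (ii), the window for $\nu$ has fraction $O(R^2D^{-1/2})=O(r^{-9})$. After line 1 we discard $\sigma$.

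In line 3, every possible $b$ extends to the same number of possible $h$. So the $\nu$-weights of the values of $b$ differ by a factor at most $2^P$, and each is a fraction at most $2^{-P}$ of the total. Lemma 2.1(a), with $N=2s$, supplies a set $S$ for which every window has fraction at most $R^2s^{-0.19}=O(r^{-188})$.

Consider the run for as long as at most $3s$ ladders have been used. Then

$$\lg\Phi\le O(s4^{-r}). \tag{3}$$

Let $\Delta$ be the product of the factors $1-4\eta$ applied to $\nu$. We have $\lg(1/\Delta)=O(mr^{-9}+sr^{-188})=O(r^{968})$, so $4^{-r}\Delta\ge2^{-P/2}$. A call of MEASURE multiplies the weights of all surviving $h$ by the same number $\alpha$. Let $A$ be the product of these numbers. Ladder queries can only decrease $\mu(h)$, so

$$\lambda=\frac{4^{-r}\Delta A}{|H|}\ge\frac{2^{-P/2}A}{|H|}\ge2^{-P/2}\mu(h). \tag{4}$$

During line 3 we have $A\ge2^{-O(m^{0.8}r^7)}$, because $A$ is a nonzero fraction of the outcomes of the coins used in line 2. If $3s$ ladder queries were made, we would get $\Phi\ge2^{3s}\lambda\ge2^{s-P/2}A$, contradicting (3). Hence the ladders suffice.

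At the end $a$ and $b$ are known, and so is $c(h)$. If $E$ has not occurred and $c(h)<P$, then (3) gives a success. Otherwise the total weight is at least $2^{P/2}$ times the $\mu$-weight, either by the summand for $E$ or by (4). The loss is then at most $1-P/2\le-P/3$. □

We can now prove the main result of this section. The restriction on widths is what permits the simulation in Sect. 3.

**Theorem 2.7** *For all $0<\varepsilon\le1/2$ and $\gamma>0$ there is an integer $C$ such that every slice $(t,j)$, and the cube $\{0,1\}^t$, can be resolved by a strategy with the following properties.*

*(a) Each query has width at most $C+\min\{y,(3\lg t)^{1008}\}$, where $y$ is the number of positives identified before it.*

*(b) A slice takes at most $\lg\binom tj+C$ queries if it is $\varepsilon$-balanced, and at most $\lg\binom tj+\gamma t+C$ otherwise.*

*(c) The cube takes at most $t+C$ queries, and at most $t-t/C+C$ if there are fewer than $\sqrt t$ positives. If the strategy is interrupted at any moment and the unidentified elements are queried singly, the total is at most $t+C\sqrt t$.*

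*Proof* Put $\beta=\varepsilon^2/64$ and $\gamma'=\min\{\gamma,\beta\varepsilon/8\}$. Any slice can be cut into pieces of a large constant size. Find the count of each piece by binary search, and resolve the piece by Lemma 2.1(c). This *coarse search* has bounded width and loss at most $\gamma't+O(1)$. It settles the slices that are not $\varepsilon$-balanced.

*A reward for imbalance.* For $x\in\{0,1\}^t$, let $n_i$ be the number of ones among its last $i$ coordinates. Define

$$\omega(x)=\sum_{i=0}^t\left(e^{\beta(\varepsilon i/2-n_i)}+e^{\beta(\varepsilon i/2-(i-n_i))}\right).$$

Let $g(t,j)\ge1$ be the mean of $\omega$ on the slice, and let $W(t,j)=\binom tj g(t,j)$. Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding 1963). Hence $g(t,j)\le2\sum_ie^{-\beta\varepsilon i/4}=O(1)$ on $\varepsilon$-balanced slices. If a slice is not $\varepsilon/4$-balanced, the term $i=t$ gives $g(t,j)\ge e^{\beta\varepsilon t/4}$.

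To *draw* $N$ elements means to find the number $v$ of positives among the first $N$. This splits a slice into two independent slices. Put

$$\rho(v)=\binom Nv\frac{W(t-N,j-v)}{W(t,j)}.$$

Omitting the terms $i>t-N$ from $\omega$ shows that $\sum_v\rho(v)\le1$.

Changing one coordinate changes $\omega$ by a factor at most $e^\beta$. Coupling neighboring slices by changing a random zero to one, we see that the numbers $g(t-N,j-v)$ are within a factor $e^{\beta N}$ of each other. Their hypergeometric mean is at most $g(t,j)$. So $\rho(v)$ is at most $e^{\beta N}$ times the hypergeometric probability of $v$. If $(t,j)$ is $\varepsilon/4$-balanced, Hoeffding's inequality gives

$$\sum_{v:\ (N,v)\text{ not }\delta\text{-balanced}}\rho(v)\le2e^{-\beta N}. \tag{5}$$

For the cube take $W=2^t$ and $\rho(v)=\binom Nv2^{-N}$. Then (5) holds as well.

*The strategy.* The state is the product of a *fresh part*, on the $t'$ elements not yet drawn, and a *working part*. Used gadgets and discarded ladders are called *debris*.

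**Algorithm 3** RESOLVE

```
 1: r <- r_0.
 2: repeat
 3:    Draw r^1100 elements by binary search.
 4:    If they form a delta-balanced slice, apply Lemma 2.5;
       otherwise resolve them by Lemma 2.1(c).
 5:    Keep r^1007 coins if there are so many; read all others.
 6: until coins have been kept
 7: loop                       (one pass is an epoch of order r)
 8:    Build 3s ladders.
 9:    repeat s times
10:       Draw s elements by MEASURE.
11:       If they form a delta-balanced slice, apply ROUND.
12:       If they do not, or if ROUND fails, resolve the working
          part by Lemma 2.1(c) and go to line 1.
13:       Discard the changed ladders and build replacements.
          Read the coins in excess of (r+1)^1007.
14:    Discard all ladders.  r <- min{r+1, ceil(2 lg t')}.
15:    Read the coins in excess of r^1007.
```

In line 10, $\pi(v)$ is proportional to $\rho(v)$ for $\delta$-balanced outcomes and to $2^P\rho(v)$ for the others. In line 11, $G$ is all the debris if this has at most $s$ elements. Otherwise $G$ consists of whole factors of debris with between $s/2$ and $s$ elements in total.

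There are two stopping rules. We stop if $t'<2^{r_0}$ before line 3 or line 14. We also stop if, before any draw, the fresh part is a slice that is not $\varepsilon/4$-balanced.

*Supplies.* An epoch starts with $r_0\le r\le\lceil2\lg t'\rceil$. It draws at most $s^2\le t'/4$ elements. Hence $t'\ge2^{r/2-1}$ throughout it, and line 14 changes $r$ by at most one.

We claim that each epoch starts with $r^{1007}$ coins and at most $r^{1007}$ elements of debris, in factors of at most $r^7$ elements. Line 8 uses only $O(r^{1006})$ coins. A successful pass through lines 10–13 uses $O(r^{976})$ coins and creates $O(r^{976})\le s/4$ elements of debris. Its net gain, before the excess is read, is at least $r^{976}$ coins. After $s$ passes there are therefore $(r+1)^{1007}$ coins, and only the debris of the last pass remains. Line 14 adds $O(r^{1006})$ elements of debris, so the claim holds for the next epoch. In particular, the working part has at most $r^{1008}$ elements during an epoch.

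*The number of queries.* With $T$ the number of queries made so far, let

$$\Psi=T+\lg|\text{working state}|+\lg W(\text{fresh part}).$$

Its initial value $\Psi_0$ is $\lg\binom tj+O(1)$ for a balanced slice and $t$ for the cube. An operation on the working part changes $\Psi$ by its loss.

Line 3 changes $\Psi$ by at most $O(\lg r_0)+\lg\rho(v)$. By (5) and Lemmas 2.1(c) and 2.5, an attempt in lines 3–5 that keeps no coins decreases $\Psi$ by at least 1. An attempt that keeps coins increases it by $O(r_0^{966})$ at most, with an implied constant independent of $r_0$.

By (5) and Lemma 2.4, line 10 increases $\Psi$ by at most $O(4^{-r})$, and this bound drops by $P$ for an unbalanced outcome. So the successful passes of an epoch add at most $O(s^24^{-r})\le2^{-r}$. After a visit to line 1, the orders increase by one until they reach $\lceil2\lg t'\rceil$, and they follow that quantity from then on. The successful passes before the next visit therefore add at most $\sum_{r\ge1}2^{-r}+\sum_{t'\ge1}t'^{-2}<3$.

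A pass that returns to line 1 changes $\Psi$ by at most $1-P/3+(r^{1008})^{0.82}\le-P/4$. This pays for the preceding attempt that kept coins and for all passes since. Consequently, between passes and attempts,

$$\Psi\le\Psi_0+O(1)-(\text{number of attempts that kept no coins}). \tag{6}$$

Under the first stopping rule, only boundedly many elements remain, and we query them singly. Under the second, the working part has $o(t')+O(1)$ elements. We query these singly and apply the coarse search to the fresh part. The extra cost $\gamma't'+o(t')+O(1)$ is covered, up to a constant, by the term $\lg g\ge\beta\varepsilon t'/4$ in $\Psi$. This proves (b) and the first bound in (c).

*The remaining claims.* Outside epochs of order greater than $r_0$, widths are bounded. In an epoch of order $r>r_0$ they are at most $r^{1008}\le(3\lg t)^{1008}$. The preceding epoch identified at least $\frac\delta2(r-1)^{2000}\ge r^{1008}$ positives. This proves (a).

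Every successful pass and every attempt that keeps coins identifies a positive. Failed passes are no more numerous than such attempts. If the cube has fewer than $\sqrt t$ positives, all these steps together draw only $o(t)$ elements. Then $\Omega(t)$ attempts keep no coins, and (6) gives the second bound in (c).

Finally, for the cube, (6) gives $T+t'\le t+O(1)$ between passes and attempts. The size of the working part and the number of queries since the last such moment are both polynomial in $\lg t$. This gives the bound after an interruption. □

## 3 Reconstructing hypercliques and threshold group testing

We return to tests with one fixed threshold $u$, where $u=k$ for hypercliques. We use the theorem of Gilbert and Moore (1959): for any distribution $\pi$ on a finite ordered set, an unknown member $i$ of its support can be found with at most $\lg(1/\pi(i))+2$ comparisons.

Let $\tau$ be the position of the $u$th positive. Testing $\{1,\dots,i\}$ tells whether $\tau\le i$. Once $\tau$ is known, we have a *left part* $L=\{1,\dots,\tau-1\}$ with exactly $u-1$ positives, and a *right part* $\{\tau+1,\dots,n\}$. The next lemma extends the auxiliary pool of Chang et al. (2011).

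**Lemma 3.1** *If $\tau$ and $y$ positives in one part are known, then any query "$x(S)\ge\theta$?" inside the other part with $1\le\theta\le y+1$ can be answered by one test.*

*Proof* For $S$ in the right part, remove $\theta-1$ known positives from $L$ and add $S$. For $S\subseteq L$, test $L\setminus S$ together with $\tau$ and $\theta-1$ known positives of the right part. This test is negative exactly when $x(S)\ge\theta$. □

In particular, queries with $\theta=1$ are always available. Suppose that $C$ positives are known in each part, where $C$ comes from Theorem 2.7. We can then *interleave* two strategies of that theorem, one on a set of further elements in each part. We always advance the strategy that has identified fewer positives, breaking ties arbitrarily. Theorem 2.7(a) and Lemma 3.1 show that its query can be answered. When one strategy finishes, the other, say on $t$ elements, can be completed provided that the first has identified at least $(3\lg t)^{1008}$ positives.

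**Theorem 3.2** *There is an absolute constant $C_0$ such that*

$$n-1\le f(n,k)\le n+C_0\qquad\text{for all }1\le k<n.$$

*For $k\le n/2$, moreover, $f(n,k)\ge n$.*

*Proof* If $k\le n/2$, there are more than $2^{n-1}$ possible sets $K$, so $n$ queries are needed. If $k>n/2$, consider only sets with $|K|=k$. A query is then positive exactly when its complement contains no positive. This is classical group testing, and (1) gives $f(n,k)\ge n-1$.

For the upper bound, put $d=\min\{\tau-1,n-\tau\}$ and

$$\varphi(\tau)=(d+1)^{-2}+\tau^{-1/2}\exp\left(-\frac{(\tau-2k)^2}{4\tau}\right).$$

The second term is at most $k^{-1/2}e^{-(\tau-2k)^2/(16k)}$ for $k\le\tau\le4k$, and at most $e^{-\tau/16}$ for $\tau>4k$. Hence $\sum_{\tau=k}^n\varphi(\tau)=O(1)$ uniformly in $n$ and $k$. So $\tau$ can be found with $-\lg\varphi(\tau)+O(1)$ queries. It remains to finish with

$$n+\lg\varphi(\tau)+O(1) \tag{7}$$

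further queries. For bounded $d$, individual tests do this, so assume that $d$ is large. Take $C$ from Theorem 2.7 with $\varepsilon=1/4$ and $\gamma=1/10$. In each part, set aside two blocks of $w=\lfloor\sqrt d\rfloor$ elements.

*Step 1.* Scan the first block of each part until $C$ positives are found or the block is exhausted. To find the distance $i$ to the next positive, use queries with $\theta=1$ and a Gilbert–Moore search with $\pi(i)\propto i^{-2}$. The outcome "none" is treated as the position after the block. Each search costs at most $2\lg i+3\le i/2+O(1)$ queries. Thus the scan costs at most half the number of scanned elements plus $O(1)$.

If a block has fewer than $C$ positives, we have saved $w/2-O(1)$ queries over individual testing. This exceeds $2\lg(d+1)$, so testing everything else individually achieves (7).

*Step 2.* Otherwise interleave the cube strategies on the two second blocks. If the first to finish has found at least $\sqrt w\ge(3\lg w)^{1008}$ positives, complete the other. If not, interrupt the other and finish its block individually.

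If either block has fewer than $\sqrt w$ positives, Theorem 2.7(c) gives a saving of at least $w/C-O(\sqrt w)$. Individual tests then achieve (7) again. In the remaining case we have used at most $2w+2C$ queries, and we know at least $\sqrt w$ positives in the right part.

*Step 3.* Test the rest of the right part individually. Do the same in the left part until at most $d^4$ elements remain. These form a slice $(t,j)$ with $j$ known and $t\ge d/2$. Since $C+(3\lg t)^{1008}\le\sqrt w$, we can run the strategy of Theorem 2.7 on this slice. All other queries in Steps 1–3 number at most $n-t+O(1)$.

If the slice is not $1/4$-balanced, then $\lg\binom tj\le0.82t$. It takes at most $0.92t+C$ queries, which gives (7). If it is $1/4$-balanced, Stirling's formula gives

$$\binom tj2^{-t}\le O(t^{-1/2})\exp\left(-\frac{(t-2j)^2}{2t}\right).$$

For $t=d^4$ this is $O(d^{-2})$. Otherwise at most $2w\le2\sqrt\tau$ elements have been removed from $L$. Then $\tau/2\le t\le\tau$ and $t-2j=\tau-2k+O(\sqrt\tau)$, so $(t-2j)^2\ge(\tau-2k)^2/2-O(\tau)$. In both cases $\binom tj2^{-t}=O(\varphi(\tau))$, and (7) follows from Theorem 2.7(b). □

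We turn to threshold group testing with a known number of positives.

**Theorem 3.3** *For every $0<\varepsilon\le1/2$ there is a constant $C_\varepsilon$ such that*

$$\lg\binom np\le M(n,p,u)\le\lg\binom np+C_\varepsilon$$

*whenever $\varepsilon n\le p\le(1-\varepsilon)n$ and $\min\{u,p-u\}\ge(\lg n)^{1009}$.*

*Proof* The lower bound follows by counting. For the upper bound we may assume that $n$ is large. Take $C$ from Theorem 2.7 with the parameters $\varepsilon/2$ and $\gamma=\varepsilon^2/8$.

Let $\xi$ list the positions of the positives of ranks $u-C,\dots,u+C$. Given $\xi$, the elements before its first position and after its last form independent slices $(t_1,j_1)$ and $(t_2,j_2)$, where $j_1=u-C-1$ and $j_2=p-u-C$. For a uniformly random set of $p$ positives,

$$\Pr(\xi)=\binom{t_1}{j_1}\binom{t_2}{j_2}\Big/\binom np.$$

Let $z_i=0$ if slice $i$ is $\varepsilon/2$-balanced, and let $z_i=t_i$ otherwise. If $z_i=t>0$, then the density of the first or last $t$ elements differs from $p/n$ by more than $\varepsilon/2$. By Hoeffding's inequality, $\Pr(z_i=t)\le2e^{-\varepsilon^2t/2}$. Thus $\mathbb E\,4^{\gamma z_i}=O(1)$, and the Cauchy–Schwarz inequality gives $\mathbb E\,2^{\gamma(z_1+z_2)}=O(1)$.

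Let $\pi(\xi)$ be proportional to $\Pr(\xi)2^{\gamma(z_1+z_2)}$. Find $\tau$ first, and then find the other entries of $\xi$ moving outwards, by queries with $\theta=1$ on intervals. For each entry use a Gilbert–Moore search with its conditional distribution under $\pi$. The number of tests is at most

$$\lg\frac1{\pi(\xi)}+2(2C+1)\le\lg\binom np-\sum_{i=1}^2\left(\lg\binom{t_i}{j_i}+\gamma z_i\right)+O(1).$$

Now $C$ positives are known in each part, and $j_1,j_2\ge(3\lg n)^{1008}$. So the two slices can be resolved by interleaving. Slice $i$ takes at most $\lg\binom{t_i}{j_i}+\gamma z_i+C$ tests. Adding the costs proves the theorem. □

## 4 Concluding remarks

Theorem 3.2 shows how far the bound $n+k\lg n$ can be improved. Its second term can be replaced by an absolute constant, and no algorithm goes below $n-1$. Our constant is very large, and the exact value of $f(n,k)$ remains open.

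Some condition on the threshold is necessary in Theorem 3.3. Besides (1), we have $M(n,p,u)\ge p/u$ for $p<n$. Indeed, an adversary can answer yes to every test with at least $u$ elements and declare $u$ of them positive, and the hidden set is undetermined until $p$ elements have been declared. For fixed $u$ and a fixed density close enough to 1, this exceeds the information bound by a multiple of $n$. We have not determined how small the threshold can be, at a given density, while the excess stays bounded.
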